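\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Sz}{\mathrm{Sz}}
\newcommand{\Hs}{H^2_{\mathrm{sym}}}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\title{Optimal convergence of rational kernel-based interpolation\\ in complex/real reproducing kernel Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies minimum norm interpolation with a kernel and a pseudo-kernel, as developed by Bect, Georg, R\"omer and Sch\"ops for frequency response functions. Their theorems give existence and uniqueness of the interpolant for fixed kernels. We extend their structure theorem to arbitrary pseudo-kernels, and we prove that the interpolant converges geometrically when the kernel parameters and a rational mean are selected by maximum likelihood. With bounded parameters, as in their implementation, the error is within a factor $O(n)$ of the smallest worst-case error of any method, at every frequency of the band and for any $n$ training points. With an unconstrained variance, the same exponential rate holds on equidistant points for stable meromorphic responses, which need not belong to the Hilbert space. On Chebyshev points, the unconstrained method can diverge exponentially. We also identify the limits of the selected parameters.
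\end{abstract}

\noindent\textbf{Key words.} Complex/real RKHS, frequency response function, optimal recovery, maximum likelihood, rational approximation, Runge phenomenon

\section{Introduction}

Our subject is the approximation of transfer functions of stable linear systems, a typical example being
\begin{equation}\label{eq:system}
 f(s)=\mathbf j^{\mathrm T}\left(s^2\mathbf M+s\mathbf D+\mathbf K\right)^{-1}\mathbf b
\end{equation}
with real matrices and vectors. Such a function is holomorphic on a half-plane $\Gamma_\beta=\{s:\Re s>-\beta\}$, where $\beta>0$ is usually unknown. It is also \emph{symmetric}, meaning that $f(s^*)=f(s)^*$. Every evaluation requires a large linear solve, so one wants to recover $\omega\mapsto f(\ii\omega)$ on a band $\Omega=[\omega_{\min},\omega_{\max}]\subseteq[0,\infty)$, of length $L>0$, from its values at $n$ distinct training points $\omega_1,\dots,\omega_n\in\Omega$.

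Vector fitting \cite{GS} and the AAA algorithm \cite{NST} are the usual tools for this task. Kernel methods have been proposed in \cite{LC,Hal} and by Bect, Georg, R\"omer and Sch\"ops \cite{BGRS}. The latter authors introduce complex/real reproducing kernel Hilbert spaces (RKHSs), which are described by a kernel and a pseudo-kernel. Their main results \cite[Theorems 2.13--2.16]{BGRS} characterize these spaces, give the minimum norm interpolant, and describe the spaces of symmetric functions. Their algorithm uses the Szeg\"o kernel of a half-plane $\Gamma_\alpha$, adds a rational mean, and fits $\alpha$, a variance $\sigma^2$ and the mean by penalized maximum likelihood. Its convergence, the benefit of the pseudo-kernel and the meaning of the fitted $\alpha$ are examined in \cite{BGRS} by numerical experiments only.

Much is known when the kernel is fixed. Minimum norm interpolation is optimal in the worst case \cite{GW}, and in Hardy spaces its error is governed by a Blaschke product \cite{Wal,Osi}; see \cite{EF} for transfer functions. Outside the RKHS, interpolation with analytic kernels can suffer from the Runge phenomenon, which is analyzed with potential theory in \cite{PD,Pla}. Rational interpolants with a fixed number of free poles are covered by theorems of de Montessus de Ballore type \cite{Saf}, but there the poles are determined by interpolation conditions and not by a likelihood.

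With estimated parameters, error bounds are available for kernels of finite smoothness \cite{Tec}. For analytic kernels and exact data from a fixed function, the closest result we know is that of Pramanick and Karvonen \cite{PK}. Using a method from \cite{Kar}, they bound the estimated lengthscale of the Gaussian kernel from below. The asymptotic theories in \cite{JMLC,QBL} concern noisy data. A lower bound on the selected $\alpha$ does not by itself give convergence, because too large a value is exactly what causes the Runge phenomenon. To our knowledge, no convergence theorem was available for the method of \cite{BGRS}.

In this paper, we strengthen the interpolation theorems of \cite{BGRS} in two steps. First, we extend their structure theorem to every complex/real RKHS and relate the interpolation error to the pseudo-kernel (Theorems \ref{thm:structure} and \ref{thm:error}). Second, we show that the interpolant retains the optimal exponential rate when all its parameters are fitted to the data (Theorem \ref{thm:main}). This is our main result. It holds for a class of kernel pairs that contains both examples given in \cite{BGRS}. From the works above we borrow Walsh's contour integrals, the multiplication by denominators used in \cite{Saf}, and the comparison of likelihoods used in \cite{Kar,PK}. The new point is a balance: on equidistant points, the growth of the norm of the interpolant that the likelihood tolerates is always compensated by the decay of the Blaschke product, even at the ends of the band.

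Section \ref{sec:rkhs} treats fixed kernels. Section \ref{sec:hybrid} contains the convergence theorem and the limits of the selected parameters. Section \ref{sec:examples} gives examples, including divergence on Chebyshev points. Proofs are collected in Appendix \ref{sec:proofs}.

\section{Complex/Real RKHS interpolation}\label{sec:rkhs}

We first recall the terminology of \cite{BGRS}. A \emph{complex/real RKHS} over a set $\mathbb S$ is a real Hilbert space $H$ of functions $\mathbb S\to\C$ with continuous point evaluations. Let $a_s,b_s\in H$ represent $f\mapsto\Re f(s)$ and $f\mapsto\Im f(s)$. The \emph{kernel} and the \emph{pseudo-kernel} are defined by
\[
 k(\cdot,s)=k_s=a_s-\ii b_s,\qquad c(\cdot,s)=c_s=a_s+\ii b_s .
\]
We write $H_\C$ for the complex RKHS with kernel $k$.

\subsection{Arbitrary pseudo-kernels}

If all functions in $H$ are symmetric, then $c_s=k_{s^*}$, $H_\C=H\oplus\ii H$, and $H$ carries the norm of $H_\C$ \cite[Theorem 2.15]{BGRS}. In general, $H$ need not be a real subspace of any complex RKHS \cite[Proposition 2.7]{BGRS}. The next theorem covers all cases and gives the exact condition for each property.

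\begin{theorem}[Structure]\label{thm:structure}
Let $H$ be a complex/real RKHS.
\begin{enumerate}[i)]
\item We have $H_\C=H+\ii H$ and
\[
 \|F\|_{H_\C}^2=\min\left\{\|f_1\|_H^2+\|f_2\|_H^2: F=f_1+\ii f_2\right\}.
\]
Moreover, $c_s\in H_\C$ and $\|c_s\|^2_{H_\C}\le k(s,s)$ for all $s$.
\item The following are equivalent: \textup{(a)} $H\cap\ii H=\{0\}$; \textup{(b)} $\|f\|_H=\|f\|_{H_\C}$ for all $f\in H$; \textup{(c)} $\|c_s\|^2_{H_\C}=k(s,s)$ for all $s$.
\item $H$ is a real subspace of some complex RKHS, with the induced norm, if and only if $\|\ii f\|_H=\|f\|_H$ for all $f\in H\cap\ii H$.
\end{enumerate}
\end{theorem}

We call $H$ a \emph{real form} if the conditions in ii) hold. They are an RKHS counterpart of maximal impropriety in signal processing \cite{SS}. The proof uses the standard complexification of a real Hilbert space; see \cite{NO} for related results on real and complex kernels.

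Given $s_1,\dots,s_n\in\mathbb S$ and $f\in H$, let $If$ be the minimum norm interpolant of \cite[Theorem 2.14]{BGRS}. Set
\[
 P(s)=\sup\left\{|h(s)|:\|h\|_H\le1,\ h(s_1)=\dots=h(s_n)=0\right\}.
\]
Let $V$ be the complex span of all $k_{s_j}$ and $c_{s_j}$, and let $\Delta(s)$ be the distance from $k_s$ to $V$ in $H_\C$.

\begin{theorem}[Interpolation error]\label{thm:error}
The supremum of $|f(s)-If(s)|$ over the unit ball of $H$ equals $P(s)$, and no method based on $f(s_1),\dots,f(s_n)$ has a smaller worst-case error. For every pseudo-kernel, $P(s)\ge\Delta(s)/\sqrt2$. If $H$ is a real form, then $P(s)\le\Delta(s)$, and $If$ is the orthogonal projection of $f$ onto $V$ in $H_\C$.
\end{theorem}

The first sentence is the classical principle of \cite{GW}. The rest says that, up to a factor $\sqrt2$, a pseudo-kernel can at best double the dimension of the approximation space, and that real forms make full use of $V$.

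\subsection{Spaces with symmetry condition}

From now on $s_j=\ii\omega_j$. We write $\Omega_\pm=\Omega\cup(-\Omega)$, $X=\{\pm\omega_1,\dots,\pm\omega_n\}$ and $N=\#X\in\{2n-1,2n\}$. The Hardy space $H^2(\Gamma_\alpha)$ has the norm
\[
 \|h\|_\alpha^2=\sup_{x>-\alpha}\int_{\mathbb R}|h(x+\ii y)|^2\dd y .
\]
Its symmetric elements form the complex/real RKHS $\Hs(\Gamma_\alpha)$, which corresponds to the \emph{Szeg\"o pair}
\[
 k(s,s_0)=\frac1{2\pi(2\alpha+s+s_0^*)},\qquad c(s,s_0)=\frac1{2\pi(2\alpha+s+s_0)} ;
\]
see \cite[Section 2.2]{BGRS}. Quantities attached to this space carry the superscript $\Sz$. The Blaschke product of the training points is
\[
 B_\alpha(s)=\prod_{x\in X}\frac{s-\ii x}{s+2\alpha-\ii x}.
\]
For $\omega\in\Omega$ we have $|B_\alpha(\ii\omega)|\le(1+\alpha^2/\omega_{\max}^2)^{-N/2}$, whatever the points. The classical error formula takes the following form.

\begin{proposition}\label{prop:szego}
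For $s\in\Gamma_\alpha$,
\[
 P^\Sz_\alpha(s)^2=\frac{|B_\alpha(s)|^2}{8\pi}\left(\frac1{\alpha+\Re s}+\frac1{|\alpha+s|}\right).
\]
If the same kernel is used with the pseudo-kernel $0$, the squared worst-case error on the unit ball of $\Hs(\Gamma_\alpha)$ is at least $|B^+_\alpha(s)|^2/(8\pi(\alpha+\Re s))$, where $B_\alpha^+$ contains only the factors with $x\ge0$.
\end{proposition}

Thus the pseudo-kernel reduces the worst-case error on the band by a factor that is exponentially small in $n$. Our convergence results apply to the following class of spaces. We fix $0<\alpha_0<\alpha_1$.

\begin{definition}\label{def:hardy}
For $\alpha\in[\alpha_0,\alpha_1]$, let $H_\alpha$ be a complex/real RKHS of symmetric functions on $\Gamma_\alpha$. The family is \emph{of Hardy type} if there is an integer $\nu\ge0$ such that the following holds with $\psi(s)=(s+2\alpha_1)^{-\nu}$. For every $\eps\in(0,\alpha_0/2]$ there is $C_\eps$ such that, for all $\alpha$,
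\begin{equation}\label{eq:hardy}
 \|h\|_{\alpha-\eps}\le C_\eps\|h\|_{H_\alpha}\quad(h\in H_\alpha),\qquad
 \|\psi h\|_{H_\alpha}\le C_\eps\|h\|_{\alpha+\eps}\quad\left(h\in\Hs(\Gamma_{\alpha+\eps})\right).
\end{equation}
Each inequality includes membership in the space on its left.
\end{definition}

Let $k_\alpha$ and $P_\alpha$ be the kernel and the worst-case error of $H_\alpha$, and put
\[
 K_\alpha=\bigl(k_\alpha(\ii x,\ii y)\bigr)_{x,y\in X},\qquad
 D_n(\alpha)=\frac1{2N^2}\sum_{x,y\in X}\log|2\alpha+\ii(x-y)| .
\]

\begin{proposition}\label{prop:hardy}
The Szeg\"o pairs are of Hardy type. So are the stable spline kernels of \cite{PN,LC}, given in \cite[(2.7)]{BGRS}, with parameter $2\alpha/3$ and $c_s=k_{s^*}$. For every family of Hardy type, $K_\alpha$ is invertible and
\begin{equation}\label{eq:det}
 P_\alpha(\ii\omega)=e^{o(n)}|B_\alpha(\ii\omega)|,\qquad
 \log\det K_\alpha=V_n-2N^2D_n(\alpha)+o(N^2),
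\end{equation}
uniformly in $\alpha$, in $\omega\in\Omega$ and in the training points. Here $V_n$ does not depend on $\alpha$, and the last remainder is zero for the Szeg\"o pairs.
\end{proposition}

\section{Hybrid algorithm}\label{sec:hybrid}

Throughout this section, $(H_\alpha)$ is a family of Hardy type.

\subsection{Gaussian process model}

Let $\Q$ be a non-empty compact set of monic real polynomials of degree $d\ge0$, all of whose zeros have negative real part. The mean is taken from
\[
 \M=\left\{u/q: q\in\Q,\ u\in\mathbb R[s],\ \deg u<d\right\}.
\]
The numerators are not bounded, and $\M=\{0\}$ if $d=0$.

For a symmetric function or vector $v$ on $\ii X$, let $R_\alpha(v)$ be the norm of its minimum norm interpolant in $H_\alpha$. By Theorem \ref{thm:error}, $R_\alpha(v)^2=v^{\mathrm H}K_\alpha^{-1}v$. Consider the Gaussian process with mean $m\in\M$ whose covariance and pseudo-covariance are $\sigma^2$ times the kernels of $H_\alpha$. The data consist of $N$ real numbers, and twice their negative log-likelihood is, up to a constant,
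\[
 \ell_n(\alpha,\sigma^2,m)=N\log\sigma^2+\log\det K_\alpha+\sigma^{-2}R_\alpha(f-m)^2 .
\]
Fix an interval $\Sigma\subseteq(0,\infty)$ and tolerances $0\le\eta_n=o(n)$. We select any parameters in $[\alpha_0,\alpha_1]\times\Sigma\times\M$ such that
\begin{equation}\label{eq:ml}
 \ell_n(\hat\alpha,\hat\sigma^2,\hat m)\le\inf_{[\alpha_0,\alpha_1]\times\Sigma\times\M}\ell_n+\eta_n ,
\end{equation}
and we write $\hat m=\hat u/\hat q$ with $\hat q\in\Q$. The \emph{hybrid interpolant} is
\[
 \hat f_n=\hat m+\hat g,
\]
where $\hat g$ is the minimum norm interpolant of $f-\hat m$ in $H_{\hat\alpha}$.

This covers the estimator of \cite[Section 3.1 and Appendix B]{BGRS} with $K$ pole pairs. There $d=2K$, the poles lie in a compact box, and $\Sigma$ is compact. The penalty on $\alpha$ is bounded and can be absorbed in $\eta_n$. The means with simple poles are dense in $\M$, so they give the same infimum.

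\subsection{Convergence}

We call $f$ \emph{admissible} if it is symmetric and meromorphic on $\Gamma_{\alpha_1}$, has no pole with $\Re s\ge0$, and does not belong to $\M$. There may be infinitely many poles, and no growth condition is imposed. The last requirement only excludes a case where the likelihood is unbounded if $\Sigma=(0,\infty)$. Every stable function \eqref{eq:system} outside $\M$ is admissible.

\begin{theorem}[Convergence of the hybrid interpolant]\label{thm:main}
Let $\beta\in(\alpha_0,\alpha_1]$. In each of the following cases there are numbers $C_n=e^{o(n)}$ such that, for all large $n$,
\begin{equation}\label{eq:main}
 |f(\ii\omega)-\hat f_n(\ii\omega)|\le C_n\,P_\beta(\ii\omega)\qquad\text{for all }\omega\in\Omega .
\end{equation}
\begin{enumerate}[i)]
\item $\Sigma$ is compact, the training points are arbitrary, and $f=m+h$ with $m\in\M$ and $\|h\|_{H_\beta}\le\rho$. For fixed $\rho$, the statement is uniform in $m$, $h$ and the training points. For the Szeg\"o pairs, one can take $C_n=O(n)$.
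\item $\Sigma=(0,\infty)$, the training points are equidistant in $\Omega$, $f$ is admissible, and $f-m$ is holomorphic on $\Gamma_\beta$ for some $m\in\M$. Here $C_n$ depends on $f$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:error}, every method has a worst-case error of at least $\rho P_\beta(\ii\omega)$ on the class in i), even if it is given $\beta$ and $m$. The exponential rate in i) is therefore optimal at every frequency, although the algorithm knows neither. In ii), the function $f-m$ need not belong to any of the spaces $H_\alpha$.

\begin{corollary}\label{cor:rate}
In both cases, if the training points are equidistant, then
\[
 \max_{\omega\in\Omega}|f(\ii\omega)-\hat f_n(\ii\omega)|=O(e^{-\varrho n}),\qquad
 \varrho=\frac12\log\left(1+\frac{4\beta^2}{L^2}\right)+\frac{2\beta}L\arctan\frac L{2\beta}.
\]
\end{corollary}

\begin{remark}
In \cite[Section 3.2]{BGRS}, the number of pole pairs is chosen from a bounded range by stabilized cross-validation. Since $0\in\M$ for every $d$, Theorem \ref{thm:main} with $m=0$ applies to all the candidates at once. Under its assumptions with $m=0$, the final interpolant thus satisfies \eqref{eq:main} for any selection rule. We do not prove that cross-validation finds the best number of poles.
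\end{remark}

\subsection{Limits of the selected parameters}

Let $\Sigma=(0,\infty)$. Assume that $\mu_n=N^{-1}\sum_{x\in X}\delta_x$ converges weakly to a measure $\mu$ with infinite support. For equidistant points, $\mu$ is uniform on $\Omega_\pm$. Define
\begin{gather*}
 G_\alpha(s)=\int\log\left|\frac{s+2\alpha-\ii x}{s-\ii x}\right|\dd\mu(x),\qquad
 D(\alpha)=\frac12\iint\log|2\alpha+\ii(x-y)|\dd\mu(x)\dd\mu(y),\\
 Q_t(\xi)=\int\frac{t}{t^2+(\xi-x)^2}\dd\mu(x)\qquad(t>0).
\end{gather*}
The function $G_\alpha$ is positive on $\Gamma_\alpha$ and vanishes on its boundary. Away from $\ii\Omega_\pm$, and for $\Re s>-2\alpha$,
\begin{equation}\label{eq:derivatives}
 \partial_\alpha G_\alpha(s)=2Q_{2\alpha+\Re s}(\Im s),\qquad D'(\alpha)=\int Q_{2\alpha}\dd\mu>0 .
\end{equation}
With the convention $\sup\emptyset=0$, set
\[
 \Lambda(\alpha,q)=\sup\left\{G_\alpha(p):p\in\Gamma_\alpha\text{ is a pole of }qf\right\},\qquad
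 \Phi(\alpha,q)=\Lambda(\alpha,q)-D(\alpha).
\]

\begin{theorem}\label{thm:limit}
If $f$ is admissible, every limit point of $(\hat\alpha,\hat q)$ minimizes $\Phi$ over $[\alpha_0,\alpha_1]\times\Q$.
\end{theorem}

We say that a pole $p$ is \emph{in the band} if $|\Im p|\in\Omega$. When the dominant poles are in the band, the mean captures the first $d$ of them and $\hat\alpha$ locates the next one.

\begin{theorem}\label{thm:parameters}
Let the training points be equidistant, $f$ admissible and $\alpha_0<\beta<\alpha_1$. Let $m_0=u_0/q_0\in\M$, where $u_0$ and $q_0\in\Q$ are coprime and all zeros of $q_0$ lie in $\Gamma_\beta$ and in the band. Assume that $f-m_0$ is holomorphic on $\Gamma_\beta$ and has a pole in the band with real part $-\beta$.
\begin{enumerate}[i)]
\item We have $\hat\alpha\to\beta$, and the coefficients of $\hat u-u_0$ and $\hat q-q_0$ tend to zero geometrically.
\item Consider the Szeg\"o pairs. Assume in addition that $f-m_0=\sum_p r_p/(s-p)+h$, where the sum is over finitely many distinct $p$ with $\Re p=-\beta$ and $r_p\ne0$, and $h\in\Hs(\Gamma_{\beta'})$ for some $\beta'>\beta$. Put
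\[
 \kappa_p=2Q_\beta(\Im p),\qquad\lambda=D'(\beta),\qquad
 W(v)=2\pi\sum_p|r_p|^2\int_0^{\kappa_p}e^{2vt}\dd t .
\]
Then $v\mapsto e^{-2\lambda v}W(v)$ has a unique minimizer $v_\star\in\mathbb R$, and
\[
 \hat\alpha=\beta+\frac{v_\star+o(1)}N,\qquad\hat\sigma^2\to W(v_\star).
\]
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

All examples use the Szeg\"o pairs and $\Sigma=(0,\infty)$. Decimal values are evaluations of the formulas above.

\subsection{Rational functions on equidistant points}

The test function in \cite[(2.19)]{BGRS} has the poles $-0.1$ and $-0.1\pm0.5\ii$, with residues $1$ and $0.5$, and $\Omega=[0,1]$. For $d=0$ and $\alpha_0<0.1<\alpha_1$, Corollary \ref{cor:rate} gives the error bound $O(e^{-0.29n})$. In Theorem \ref{thm:parameters}, $\kappa_p=2\arctan10$ for the real pole, $\kappa_p=\arctan5+\arctan15$ for the other two, and $\lambda=\arctan10-(\log101)/20$. Hence $\hat\alpha\to0.1$, with $v_\star\approx-0.16$. This accounts for the agreement between the selected $\alpha$ and the real part of the poles that is observed in \cite[Section SM3.1]{BGRS}.

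Next suppose, as in the circuit example of \cite[Section 4.1]{BGRS}, that $L=15000$, that two pole pairs in the search box have real part $-50$, and that all other poles have real part at most $-400$. Going from no pole pair to two raises the guaranteed exponent $\varrho$ from about $0.010$ to about $0.082$.

\subsection{Divergence on Chebyshev points}

Theorem \ref{thm:main} ii) is false for general training points. It fails for the very points that remove the Runge phenomenon from polynomial interpolation.

\begin{proposition}\label{prop:cheb}
Let $\Omega=[0,1]$, $d=0$ and $\omega_j=\cos((2j-1)\pi/(4n))$, so that $X$ consists of the zeros of the Chebyshev polynomial $T_{2n}$. For every $\alpha_1>0$ there is $\beta_0\in(0,\alpha_1)$ with the following property. If $0<\alpha_0<\beta<\beta_0$ and
\[
 f(s)=\frac1{s-p}+\frac1{s-p^*},\qquad p=-\beta+\frac\ii2,
\]
then $\max_{\omega\in\Omega}|f(\ii\omega)-\hat f_n(\ii\omega)|\ge e^{cn}$ for some $c>0$ and all large $n$.
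\end{proposition}

By Theorem \ref{thm:main} i), a compact range for $\sigma^2$ restores convergence in this example. Bounds on the variance thus affect the asymptotic behavior of the method.

\section{Conclusion}

We have turned the existence theory for complex/real kernel interpolation into a convergence theory that includes the selection of the parameters. With a bounded variance, the hybrid interpolant attains the optimal exponential rate on any training points. With a free variance, the same rate holds for meromorphic responses on equidistant points, but not on all designs.

Our results assume exact data, exact arithmetic and a nearly global maximization of the likelihood. They make no claim of stability, which is known to conflict with geometric convergence on equidistant points \cite{PTK}. Noisy data and a number of poles that grows with $n$ remain to be studied.

\appendix
\section{Proofs}\label{sec:proofs}

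Positive constants $c,C$ may change from line to line and never depend on $n$ or on the training points. Complex inner products are linear in the first argument. We write $E=\ii\Omega_\pm$.

\subsection{Proof of Theorem \ref{thm:structure}}

Let $\mathcal H=H\times H$ be the complexification of $H$, with $\ii(f_1,f_2)=(-f_2,f_1)$ and conjugation $J(f_1,f_2)=(f_1,-f_2)$. The map $\Theta(f_1,f_2)=f_1+\ii f_2$ is complex-linear. With $\chi_s=(a_s,-b_s)$ we have
\[
 (\Theta F)(s)=\langle F,\chi_s\rangle_{\mathcal H},\qquad\Theta\chi_s=k_s,\qquad\Theta J\chi_s=c_s .
\]
So $s\mapsto\chi_s$ is a feature map for $k$. By the usual description of an RKHS through a feature map \cite[Theorem 4.21]{SC}, $\Theta$ is a partial isometry onto $H_\C$, and its initial space is the closed span $\mathcal K$ of the $\chi_s$. Since $\|J\chi_s\|^2=\|\chi_s\|^2=k(s,s)$, this proves i).

Each condition in ii) is equivalent to $\mathcal K=\mathcal H$. Indeed, (a) says that $\Theta$ is injective, and (b) says that $H\times\{0\}\subseteq\mathcal K$. Condition (c) says that $J\chi_s\in\mathcal K$ for all $s$. This means that $(a_s,0),(b_s,0)\in\mathcal K$ for all $s$, and the $a_s,b_s$ span a dense subspace of $H$.

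The condition in iii) is clearly necessary. Assume that it holds, and let $H'=H\cap\ii H$. If $f_j\in H'$ and $f_j\to f$ in $H$, then $(\ii f_j)$ is a Cauchy sequence in $H$ with pointwise limit $\ii f$. So $H'$ is closed. It is a complex RKHS for the inner product $\langle f,g\rangle_H+\ii\langle f,\ii g\rangle_H$.

The orthogonal complement $H''$ of $H'$ in $H$ satisfies $H''\cap\ii H''\subseteq H''\cap H'=\{0\}$. By i) and ii), it is isometrically contained in the complex RKHS $H''+\ii H''$. If $f_1+\ii f_2\in H'$ with $f_1,f_2\in H''$, then $\ii f_2\in H$. Hence $f_2\in H'\cap H''=\{0\}$, and then $f_1=0$. The sum of $H'$ and $H''+\ii H''$ is therefore direct. Declaring it orthogonal gives a complex RKHS that contains $H$ isometrically. \qed

\subsection{Proof of Theorem \ref{thm:error}}

Let $H^0$ be the subspace of functions that vanish at $s_1,\dots,s_n$. Then $f-If$ is the orthogonal projection of $f$ onto $H^0$, so the worst-case error is $P(s)$. No method does better, because $h$ and $-h$ produce the same data for $h\in H^0$.

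Let $a,b$ be the projections of $a_s,b_s$ onto $H^0$. Then $P(s)^2$ is the larger eigenvalue of the Gram matrix of $(a,b)$, so it lies between $\tau/2$ and $\tau$, where $\tau=\|a\|_H^2+\|b\|_H^2$. In $\mathcal H$, the subspace $H^0\times H^0$ is the orthogonal complement of $\mathcal V=\operatorname{span}_j\{\chi_{s_j},J\chi_{s_j}\}$. Thus $\tau=\operatorname{dist}(\chi_s,\mathcal V)^2$, and $(If,0)$ is the projection of $(f,0)$ onto $\mathcal V$. Since $\Theta$ is a contraction with $\Theta\mathcal V=V$, we get $\tau\ge\Delta(s)^2$. For a real form $\Theta$ is unitary, which gives the remaining claims. \qed

\subsection{Proof of Proposition \ref{prop:szego}}

Multiplication by $B_\alpha$ is an isometry from $H^2(\Gamma_\alpha)$ onto the subspace of functions that vanish on $\ii X$ \cite[Chapter 8]{Hof}. Since $B_\alpha$ is symmetric, $H^0=B_\alpha\Hs(\Gamma_\alpha)$. The larger eigenvalue of the Gram matrix of $(a_s,b_s)$ is $(k(s,s)+|c(s,s)|)/2$, and the formula follows.

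With pseudo-kernel $0$, the error at $s$ is a complex-linear functional on $H^2(\Gamma_\alpha)$ of norm $|B_\alpha^+(s)|k(s,s)^{1/2}$. Every element of the unit ball is of the form $f_1+\ii f_2$ with $f_1,f_2$ symmetric and $\|f_1\|_\alpha+\|f_2\|_\alpha\le\sqrt2$. Restriction to symmetric functions therefore reduces the norm by at most a factor $\sqrt2$. \qed

\medskip
We record two classical formulas \cite{Wal}. Let $I_\alpha$ denote complex interpolation on $\ii X$ with the Szeg\"o kernel. Its range consists of the strictly proper rational functions with denominator $\prod_{x\in X}(s+2\alpha-\ii x)$. By Theorem \ref{thm:error}, it agrees with complex/real interpolation on symmetric data. For $e_p(s)=1/(s-p)$ with $p\notin\ii X$,
\begin{equation}\label{eq:walsh}
 I_\alpha F(s)=\sum_{x\in X}\frac{F(\ii x)B_\alpha(s)}{B_\alpha'(\ii x)(s-\ii x)},\qquad
 (e_p-I_\alpha e_p)(s)=\frac{B_\alpha(s)}{B_\alpha(p)(s-p)} .
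\end{equation}
In both cases, the proposed interpolant lies in the range and takes the right values.

\subsection{Proof of Proposition \ref{prop:hardy}}

\emph{The two examples.} For the Szeg\"o pairs take $\nu=0$ and $C_\eps=1$. The stable spline kernel with parameter $\gamma=2\alpha/3$ is the Laplace transform, in both variables, of
\[
 (t,t')\mapsto\int_0^1(e^{-\gamma t}-x)_+(e^{-\gamma t'}-x)_+\dd x .
\]
So $H_\alpha$ consists of the Laplace transforms of the real functions $y(t)=z(e^{-\gamma t})$ with $z(0)=z'(0)=0$ and finite norm
\[
 \|z''\|_{L^2(0,1)}=\gamma^{-3/2}\left\|e^{\alpha t}(y''+\gamma y')\right\|_{L^2(0,\infty)} .
\]
By the Paley--Wiener theorem, the norm $\|\cdot\|_a$ of the Laplace transform of $y$ is $\sqrt{2\pi}\,\|e^{at}y\|_{L^2}$. The bound $|y(t)|\le e^{-\alpha t}\|z''\|_{L^2}$ then gives the first inequality in \eqref{eq:hardy}. For the second, take $\nu=2$. The functions $\psi$, $s\psi$, $s^2\psi$ are bounded on $\Gamma_{3\alpha_1/2}$. Hence the inverse transform $y$ of $\psi h$ satisfies $\|e^{\alpha t}y^{(j)}\|_{L^2}\le C\|h\|_{\alpha+\eps}$ for $j=0,1,2$. This bounds $\|z''\|_{L^2}$ and forces $z(0)=z'(0)=0$.

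\emph{The worst-case error.} By \eqref{eq:hardy}, $C_\eps^{-1}|\psi|P^\Sz_{\alpha+\eps}\le P_\alpha\le C_\eps P^\Sz_{\alpha-\eps}$ on $E$. Comparing the factors of the Blaschke products gives
\begin{equation}\label{eq:compare}
 |B_\gamma(\ii\omega)|\le(\gamma'/\gamma)^N|B_{\gamma'}(\ii\omega)|\qquad(0<\gamma\le\gamma').
\end{equation}
The first claim in \eqref{eq:det} follows from Proposition \ref{prop:szego}, since $\eps$ is arbitrary.

\emph{The determinant.} For the Szeg\"o kernel, Cauchy's formula reads
\[
 \det K^\Sz_\alpha=(2\pi)^{-N}\prod_{x<y}(x-y)^2\Big/\prod_{x,y}|2\alpha+\ii(x-y)| ,
\]
which is \eqref{eq:det} without remainder. In general, \eqref{eq:hardy} implies
\begin{equation}\label{eq:sandwich}
 C_\eps^{-1}R^\Sz_{\alpha-\eps}(v)\le R_\alpha(v)\le C_\eps R^\Sz_{\alpha+\eps}(v/\psi)
\end{equation}
for every symmetric vector $v$. In particular, all complex data on $\ii X$ can be interpolated in $H_\alpha+\ii H_\alpha$, so $K_\alpha$ is invertible.

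The symmetric vectors form a real space of dimension $N$ that contains an orthonormal basis of $\C^N$. It is invariant under $K_\alpha$, because $k_\alpha(s^*,s_0^*)=k_\alpha(s,s_0)^*$. So the real quadratic form $R_\alpha^2$ has determinant $1/\det K_\alpha$. Multiplication by $1/\psi$ has a determinant of modulus $e^{O(N)}$. Taking determinants in \eqref{eq:sandwich}, we find
\[
 \log\det K^\Sz_{\alpha+\eps}-C'_\eps N\le\log\det K_\alpha\le\log\det K^\Sz_{\alpha-\eps}+C'_\eps N .
\]
The claim follows, since direct differentiation gives
\begin{equation}\label{eq:Dn}
 c\le D_n'\le C\quad\text{on }[\alpha_0/2,2\alpha_1].
\end{equation}
\qed

\subsection{Auxiliary estimates}

We start with two elementary facts. Fix a small $r\le\alpha_0/4$ and let $E_r$ be the closed $r$-neighborhood of $E$. Suppose that a polynomial $u$ of degree less than $j$ agrees, at $j$ distinct points of $E$, with a function $F$ holomorphic on $E_r$. Let $\pi_j$ be the monic polynomial with these points as zeros. Hermite's formula
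\[
 u(s)=\frac1{2\pi\ii}\int_{\partial E_r}\frac{\pi_j(z)-\pi_j(s)}{(z-s)\pi_j(z)}F(z)\dd z
\]
shows that
\begin{equation}\label{eq:hermite}
 \text{all coefficients of $u$ are at most }C_{j,r}\max_{E_r}|F|\text{ in modulus.}
\end{equation}

Next, let $U_{\alpha,\delta}=\{s:\Re s>-\alpha+\delta,\ |s|<1/\delta\}$. We have
\begin{equation}\label{eq:factor}
 \left|\frac{s+2\alpha-\ii x}{s-\ii x}\right|^2=1+\frac{4\alpha(\alpha+\Re s)}{|s-\ii x|^2},
\end{equation}
and the last term is $O(\delta)$ on both the straight and the circular part of $\partial U_{\alpha,\delta}$. So there is $C_0$ such that, for all small $\delta$ and all $\alpha\in[\alpha_0,\alpha_1]$,
\begin{equation}\label{eq:boundary}
 |B_\alpha|\ge e^{-C_0\delta N}\quad\text{on }\partial U_{\alpha,\delta}.
\end{equation}

In the next two lemmas, $f$ is admissible and $\mu_n\to\mu$, where $\mu$ has infinite support. Weak convergence gives $D_n\to D$ and $D_n'\to D'$ uniformly. It also gives $-N^{-1}\log|B_\alpha(s)|\to G_\alpha(s)$, locally uniformly in $(\alpha,s)$ for $s\in\Gamma_\alpha\setminus E$. The first lemma bounds the error by the norm of the interpolant, even when $f$ has poles in $\Gamma_\alpha$.

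\begin{lemma}\label{lem:local}
There is $c>0$ such that $R_\alpha(f-m)\ge c$ for all large $n$, all $\alpha\in[\alpha_0,\alpha_1]$ and all $m\in\M$. Moreover, let $\gamma\in[\alpha_0,\alpha_1]$, and let $Z\subset\Gamma_\gamma$ be compact and free of poles of $f$. Then
\[
 |q\,(f-m-g)|\le e^{o(N)}R_\alpha(f-m)\,|B_\alpha|\quad\text{on }Z,
\]
uniformly in $\alpha\in[\gamma,\alpha_1]$ and $m=u/q\in\M$, where $g$ is the minimum norm interpolant of $f-m$ in $H_\alpha$.
\end{lemma}

\begin{proof}
Write $R=R_\alpha(f-m)$, and choose $r$ so that $f$ has no pole in $E_r$. By \eqref{eq:hardy}, $g$ is holomorphic on $\Gamma_\alpha$ and $|g|\le CR$ on $E_r$. Since $u=q(f-g)$ on $\ii X$, \eqref{eq:hermite} bounds the coefficients of $u$ by $C(1+R)$.

Suppose that $R\to0$ along some sequence of parameters with $n\to\infty$. Along a subsequence, $u\to u_\infty$, $q\to q_\infty\in\Q$, and $g\to0$ uniformly on $E$. Then $q_\infty f-u_\infty$ vanishes on $\ii\operatorname{supp}\mu$, and hence everywhere. This contradicts $f\notin\M$ and proves the first claim.

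Now let $\delta$ be so small that $Z\cup E\subset U_{\gamma,\delta}$. Let $w$ be the monic polynomial whose zeros are the finitely many poles of $f$ in the closure of $U_{\alpha_1,\delta}$, with multiplicity. The function $F=w\,(qf-u-qg)$ is holomorphic on the closure of $U_{\alpha,\delta}$ and vanishes on $\ii X$. By \eqref{eq:hardy} with $\eps=\delta/2$, it is bounded there by $C_\delta(1+R)$. The maximum principle for $F/B_\alpha$ and \eqref{eq:boundary} give
\[
 |F|\le C_\delta(1+R)\,e^{C_0\delta N}|B_\alpha|\quad\text{on }U_{\alpha,\delta}.
\]
Finally, $w$ has no zero on $Z$, we have $1+R\le CR$, and $\delta$ is arbitrary.
\end{proof}

From now on we write $\hat R=R_{\hat\alpha}(f-\hat m)=\|\hat g\|_{H_{\hat\alpha}}$.

\begin{lemma}\label{lem:upper}
If $\Sigma=(0,\infty)$, then
\[
 \limsup_{n\to\infty}\left(N^{-1}\log\hat R-D(\hat\alpha)\right)\le\inf_{[\alpha_0,\alpha_1]\times\Q}\Phi .
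\]
\end{lemma}

\begin{proof}
The minimum of $\ell_n$ over $\sigma^2$ is attained at $R_\alpha(f-m)^2/N$ and equals
\begin{equation}\label{eq:profile}
 2N\log R_\alpha(f-m)+\log\det K_\alpha+N-N\log N .
\end{equation}
By \eqref{eq:ml} and \eqref{eq:det}, every fixed pair $(\alpha,m)$ therefore satisfies
\begin{equation}\label{eq:basic}
 N^{-1}\log\hat R-D(\hat\alpha)\le N^{-1}\log R_\alpha(f-m)-D(\alpha)+o(1).
\end{equation}

Fix $\gamma\in(\alpha_0,\alpha_1]$ and $q\in\Q$. Let $m$ be the sum of the principal parts of $f$ at those poles where $qf$ is holomorphic. Then $m\in\M$, and $F=(f-m)/\psi$ has the same set of poles in $\Gamma_\gamma$ as $qf$. Choose a small $\delta$ such that no pole lies on $\partial U_{\gamma,\delta}$. Remove from $U_{\gamma,\delta}$ small disjoint discs around the poles of $F$, away from $E$, and let $\mathcal C$ be the oriented boundary of what remains. By \eqref{eq:walsh} and the residue theorem,
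\[
 I_\gamma F(s)=\frac{B_\gamma(s)}{2\pi\ii}\int_{\mathcal C}\frac{F(z)}{B_\gamma(z)(s-z)}\dd z\qquad(\Re s=-\gamma).
\]
On this line $|B_\gamma|=1$, and the $L^2$ norm of $s\mapsto1/(s-z)$ is at most $\sqrt{\pi/\delta}$. Hence $R^\Sz_\gamma(F)\le C_{\mathcal C}\max_{\mathcal C}|B_\gamma|^{-1}$. We use \eqref{eq:boundary} on the outer boundary, let $n\to\infty$, shrink the discs, and let $\delta\to0$. This yields
\[
 \limsup N^{-1}\log R^\Sz_\gamma(F)\le\Lambda(\gamma,q).
\]
By \eqref{eq:sandwich}, $R_{\gamma-\eps}(f-m)\le C_\eps R^\Sz_\gamma(F)$. Taking $\alpha=\gamma-\eps$ in \eqref{eq:basic} and letting $\eps\to0$, we bound the upper limit in the statement by $\Phi(\gamma,q)$.

The bound extends to $\gamma=\alpha_0$, because $\Lambda$ is Lipschitz in $\alpha$. Indeed, $G_\alpha(p)=0$ for $p\in\partial\Gamma_\alpha$, and $0<\partial_\alpha G_\alpha(p)\le2/\alpha$ for $p\in\Gamma_\alpha$ by \eqref{eq:derivatives}.
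\end{proof}

The last lemma is the balance mentioned in the introduction.

\begin{lemma}\label{lem:balance}
If $\mu$ is uniform on $\Omega_\pm$, then $2Q_t(\xi)>D'(\alpha)$ for all $\xi\in\Omega_\pm$ and $0<t\le2\alpha$.
\end{lemma}

\begin{proof}
We may assume that $\xi\in\Omega$. The function $A_t(x)=\arctan(x/t)$ is strictly concave and subadditive on $[0,\infty)$. Integrating only over $\Omega$, we obtain
\[
 2L\,Q_t(\xi)\ge A_t(\xi-\omega_{\min})+A_t(\omega_{\max}-\xi)\ge A_t(L)\ge A_{2\alpha}(L).
\]
If we translate $\Omega$ and $-\Omega$ towards each other until they touch, no distance between two of their points increases. Therefore
\[
 D'(\alpha)\le\frac1{4L^2}\int_0^{2L}\!\!\int_0^{2L}\frac{2\alpha\dd x\dd y}{4\alpha^2+(x-y)^2}
 =\frac1{2L^2}\int_0^{2L}A_{2\alpha}(x)\dd x<\frac{A_{2\alpha}(L)}L,
\]
where the last step is Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

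\emph{Part i).} We compare the selected parameters with $(\beta,\hat\sigma^2,m)$. Since $R_\beta(f-m)\le\rho$, \eqref{eq:ml} and \eqref{eq:det} give
\[
 0\le\hat R^2/\hat\sigma^2\le2N^2\bigl(D_n(\hat\alpha)-D_n(\beta)\bigr)+\zeta_n .
\]
Here $\zeta_n\ge0$ is independent of $m$, $h$ and the training points. It is $o(N^2)$ in general and $o(N)$ for the Szeg\"o pairs. By \eqref{eq:Dn} and the compactness of $\Sigma$,
\[
 \hat R\le CN,\qquad\hat\alpha\ge\beta-C\zeta_n/N^2 .
\]
In general, put $\gamma=\beta-2\eps$ with a fixed $\eps\le\alpha_0/4$. For the Szeg\"o pairs, put $\gamma=\beta-1/N$. For large $n$ we have $\gamma\ge\alpha_0/2$, and $\gamma\le\hat\alpha-\eps$ or $\gamma\le\hat\alpha$, respectively. Consequently
\begin{equation}\label{eq:hg}
 \|h-\hat g\|_\gamma\le CN,
\end{equation}
where $C$ depends on $\eps$ in the general case.

Write $m-\hat m=u/q$, where $q$ is the product of the two denominators and $\deg u<2d$. On $\ii X$ we have $u=-q(h-\hat g)$. By \eqref{eq:hermite} and \eqref{eq:hg}, the coefficients of $u$ are $O(N)$. The function
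\[
 F=\frac{q\,(f-\hat f_n)}{(s+2\alpha_1)^{2d}}=\frac u{(s+2\alpha_1)^{2d}}+\frac q{(s+2\alpha_1)^{2d}}\,(h-\hat g)
\]
therefore belongs to $\Hs(\Gamma_\gamma)$ and has norm $O(N)$. It vanishes on $\ii X$, so $|F|\le CNP^\Sz_\gamma$. Since $\Q$ is compact, $|q|\ge c$ on $E$. Proposition \ref{prop:szego} and \eqref{eq:compare} now give
\[
 |f-\hat f_n|\le CN|B_\gamma|\le CN(\beta/\gamma)^N|B_\beta|\quad\text{on }E .
\]
For the Szeg\"o pairs, $(\beta/\gamma)^N$ is bounded and $|B_\beta|\le CP_\beta^\Sz$ on $E$, so $C_n=O(n)$. In general, the claim follows from \eqref{eq:det}, because $\eps$ is arbitrary.

\emph{Part ii).} Write $m=u/q$. Then $qf$ is holomorphic on $\Gamma_\beta$, so $\Phi(\beta,q)=-D(\beta)$. Lemmas \ref{lem:local} and \ref{lem:upper} give
\begin{equation}\label{eq:Rhat}
 c\le\hat R\le\exp\Bigl(N\bigl(D(\hat\alpha)-D(\beta)\bigr)+o(N)\Bigr).
\end{equation}
As $D$ is strictly increasing, $\liminf\hat\alpha\ge\beta$. The numerator of $B_\alpha$ does not depend on $\alpha$. Differentiating the logarithm of its denominator, we find
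\[
 |B_{\hat\alpha}(\ii\omega)|=|B_\beta(\ii\omega)|\exp\left(-N\int_\beta^{\hat\alpha}2Q_{2a}(\omega)\dd a+o(N)\right)
\]
uniformly in $\omega\in\Omega$. We insert this and \eqref{eq:Rhat} into Lemma \ref{lem:local}, with $Z=E$ and $\gamma=\alpha_0$, and obtain
\[
 |f(\ii\omega)-\hat f_n(\ii\omega)|\le|B_\beta(\ii\omega)|
 \exp\left(N\int_\beta^{\hat\alpha}\bigl(D'(a)-2Q_{2a}(\omega)\bigr)\dd a+o(N)\right).
\]
If $\hat\alpha\ge\beta$, the integral is nonpositive by Lemma \ref{lem:balance}. Along the remaining indices it tends to zero uniformly, because $\hat\alpha\to\beta$ there. By \eqref{eq:det}, this proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Let $\phi(t)=\frac12\log(1+4\beta^2/t^2)$. Truncating $\phi$ at an arbitrarily high level and using weak convergence, we get
\[
 -\log|B_\beta(\ii\omega)|=\sum_{x\in X}\phi(\omega-x)\ge\frac nL\int_{\Omega_\pm}\phi(\omega-x)\dd x-o(n)
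\]
uniformly in $\omega\in\Omega$. Since $\phi$ decreases in $|t|$, the integral over $\Omega$ is at least $\int_0^L\phi=L\varrho$. The integral over $-\Omega$ is at least $L\phi(2\omega_{\max})>0$. This extra term absorbs all the factors $e^{o(n)}$, including those in \eqref{eq:det} and \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

Let $(\hat\alpha,\hat q)\to(\alpha,q)$ along a subsequence. By Lemma \ref{lem:upper}, it suffices to show that $\liminf N^{-1}\log\hat R\ge\Lambda(\alpha,q)$ along it. This lower limit is nonnegative by Lemma \ref{lem:local}.

Let $p\in\Gamma_\alpha$ be a pole of $qf$ of order $j+1$. Let $Z$ be the boundary of a small closed disc around $p$ that lies in $\Gamma_\alpha\setminus E$ and contains no other pole of $f$. For large $n$, the function $\hat q\hat f_n=\hat u+\hat q\hat g$ is holomorphic on the disc. Hence
\[
 \int_Z(s-p)^j\hat q\,(f-\hat f_n)\dd s=\int_Z(s-p)^j\hat qf\dd s\longrightarrow\int_Z(s-p)^jqf\dd s\ne0 .
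\]
There is $\gamma\in[\alpha_0,\alpha]$ with $Z\subset\Gamma_\gamma$ and $\hat\alpha\ge\gamma$ for large $n$. Lemma \ref{lem:local} then gives $c\le e^{o(N)}\hat R\max_Z|B_{\hat\alpha}|$. So the lower limit is at least $\min_ZG_\alpha$, which tends to $G_\alpha(p)$ as the disc shrinks. \qed

\subsection{Proof of Theorem \ref{thm:parameters}}

\emph{Part i).} We show that $(\beta,q_0)$, where $\Phi=-D(\beta)$, is the only minimizer of $\Phi$. If $\alpha<\beta$, then $\Phi(\alpha,q)\ge-D(\alpha)>-D(\beta)$. If $\alpha=\beta$ and $q\ne q_0$, then $qf$ has a pole in $\Gamma_\beta$, so $\Lambda(\beta,q)>0$.

Now let $\alpha>\beta$. Counting multiplicity, $f$ has at least $d+1$ poles in the band with $-\beta\le\Re p<0$. One of them, say $p$, is a pole of $qf$. By \eqref{eq:derivatives} and Lemma \ref{lem:balance},
\[
 \Lambda(\alpha,q)\ge G_\beta(p)+\int_\beta^\alpha2Q_{2a+\Re p}(\Im p)\dd a>D(\alpha)-D(\beta).
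\]
Theorem \ref{thm:limit} now gives $\hat\alpha\to\beta$ and $\hat q\to q_0$, and \eqref{eq:Rhat} gives $\hat R=e^{o(N)}$.

For $d>0$, let $Z$ be the boundary of a closed rectangle in $\Gamma_\beta$ with the zeros of $q_0$ in its interior. For large $n$ it also encloses the zeros of $\hat q$, and $|\hat q|\ge c$ on $Z$. By \eqref{eq:factor}, $|B_{\hat\alpha}|\le e^{-cN}$ on $Z$. Lemma \ref{lem:local} shows that $f-\hat f_n$ tends to zero geometrically on $Z$.

The function $f-m_0-\hat g$ is holomorphic on the rectangle. At exterior points, the Cauchy integral of $f-\hat f_n$ over $Z$ therefore equals $m_0-\hat m$, up to sign. So the polynomial
\[
 q_0\hat q\,(m_0-\hat m)=u_0(\hat q-q_0)-q_0(\hat u-u_0)
\]
tends to zero geometrically. Since $u_0$ and $q_0$ are coprime, the linear map $(v,w)\mapsto u_0v-q_0w$ is injective on pairs of polynomials of degree less than $d$. This proves i).

\emph{Part ii), norm asymptotics.} If $\Re p'<-\alpha$, then $e_{p'}$ is $2\pi$ times the Szeg\"o kernel function at the point $-2\alpha-p'^*$, where $B_\alpha$ takes the value $1/B_\alpha(p')^*$. Since $I_\alpha$ is an orthogonal projection, \eqref{eq:walsh} gives
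\begin{equation}\label{eq:gram}
 \langle I_\alpha e_p,I_\alpha e_{p'}\rangle_\alpha
 =2\pi\,\frac{\bigl(B_\alpha(p)B_\alpha(p')^*\bigr)^{-1}-1}{2\alpha+p+p'^*}.
\end{equation}
Both sides are rational in $(p,p'^*)$. The identity thus holds for all $p,p'\notin\ii X$, as a limit where the denominator vanishes.

Let $\alpha=\beta+v_n/N$ be any sequence tending to $\beta$, and let $p$ be one of the poles in the statement. Since $|B_\beta(p)|=1$, integration of the derivatives with respect to $\alpha$ gives
\[
 |B_\alpha(p)|^{-1}=e^{\kappa_{p,n}v_n},\qquad N\bigl(D_n(\alpha)-D_n(\beta)\bigr)=\lambda_nv_n,
\]
with $\kappa_{p,n}\to\kappa_p>0$ and $\lambda_n\to\lambda$. By \eqref{eq:gram},
\[
 \|I_\alpha e_p\|_\alpha^2=2\pi N\int_0^{\kappa_{p,n}}e^{2v_nt}\dd t,\qquad
 \frac{1+|B_\alpha(p)|^{-2}}{\|I_\alpha e_p\|_\alpha^2}=\frac{v_n\coth(\kappa_{p,n}v_n)}{\pi N}\le\frac{|v_n|+C}{\pi N}\to0 .
\]
In particular, these norms tend to infinity. For $p\ne p'$, the denominator in \eqref{eq:gram} has modulus at least $|\Im p-\Im p'|>0$. The inner product is therefore $o(\|I_\alpha e_p\|_\alpha\|I_\alpha e_{p'}\|_\alpha)$.

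Let $W_n$ be defined like $W$, with $\kappa_{p,n}$ in place of $\kappa_p$. We have shown that
\begin{equation}\label{eq:norm}
 \Bigl\|I_\alpha\Bigl(\sum_pr_{p,n}e_p+h_n\Bigr)\Bigr\|_\alpha^2=(1+o(1))\,N\,W_n(v_n)
\end{equation}
whenever $|r_{p,n}|\to|r_p|$ and $\|h_n\|_\alpha$ is bounded.

\emph{Part ii), removal of the mean.} Put $\hat v=N(\hat\alpha-\beta)$ and
\[
 b_n(s)=\prod_z\frac{s-z}{s+2\hat\alpha+z^*},
\]
where $z$ runs over the zeros of $q_0\hat q$, with multiplicity. For large $n$, this is a Blaschke product for $\Gamma_{\hat\alpha}$. So $b_n\hat g$ has norm $\hat R$, and it interpolates
\[
 b_n(f-\hat m)=\sum_pb_n(p)r_pe_p+h_n,\qquad
 h_n=b_nh+b_n(m_0-\hat m)+\sum_pr_p\bigl(b_n-b_n(p)\bigr)e_p .
\]
By part i), the poles of $b_n$ converge to points with real part less than $-\beta$, and $|b_n(p)|\to1$. The last two terms of $h_n$ are strictly proper rational functions with the denominator of $b_n$ and bounded numerators. Hence $\|h_n\|_{\hat\alpha}$ is bounded, and \eqref{eq:norm} gives $\hat R^2\ge(1+o(1))NW_n(\hat v)$.

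\emph{Part ii), conclusion.} Lemma \ref{lem:balance} gives $0<\lambda<\kappa_p$ for a pole $p$ in the band. For some $\delta>0$ and all large $n$, therefore,
\begin{equation}\label{eq:coercive}
 e^{-2\lambda_nv}W_n(v)\ge c\int_{-\delta}^\delta e^{2vt}\dd t\qquad(v\in\mathbb R).
\end{equation}
The same bound holds for $e^{-2\lambda v}W(v)$. This function is also strictly convex, so it has a unique minimizer $v_\star$.

We compare the selected parameters with $(\beta+v_\star/N,m_0)$ in \eqref{eq:profile}. The determinant formula is exact here, and $\eta_n=o(N)$. Using \eqref{eq:norm} for the competitor, we obtain
\[
 (1+o(1))\,e^{-2\lambda_n\hat v}W_n(\hat v)\le e^{-2\lambda_n\hat v}\,\frac{\hat R^2}N\le(1+o(1))\,e^{-2\lambda v_\star}W(v_\star),
\]
where $\lambda_n$ and $W_n$ refer to the sequence $\hat\alpha$. By \eqref{eq:coercive}, $\hat v$ is bounded. Each of its limit points minimizes $e^{-2\lambda v}W(v)$, so $\hat v\to v_\star$, and then $\hat R^2/N\to W(v_\star)$.

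Finally, let $y=\hat R^2/(N\hat\sigma^2)$. The value $\ell_n(\hat\alpha,\hat\sigma^2,\hat m)$ exceeds its minimum over $\sigma^2$ by $N(y-1-\log y)$, and this excess is at most $\eta_n$. Hence $y\to1$. \qed

\subsection{Proof of Proposition \ref{prop:cheb}}

Here $\mu$ is the arcsine law on $[-1,1]$. Its potential is $\int\log|s-\ii x|\dd\mu(x)=\mathfrak g(s)-\log2$, where the Green function $\mathfrak g\ge0$ is given by
\[
 \cosh\mathfrak g(s)=\tfrac12\bigl(|s-\ii|+|s+\ii|\bigr).
\]
It is continuous and vanishes on $[-\ii,\ii]$. Thus
\[
 G_\alpha(s)=\mathfrak g(s+2\alpha)-\mathfrak g(s),\qquad
 D(\alpha)-D(0)=\frac12\int\mathfrak g(2\alpha+\ii x)\dd\mu(x).
\]
We omit the argument $q=1$ and extend $\Phi$ to $[0,\alpha_1]$ by its defining formula. As $\beta\to0$, it converges uniformly to $\Phi_0(\alpha)=\mathfrak g(2\alpha+\ii/2)-D(\alpha)$.

For $|x|<1$ we have $\mathfrak g(t+\ii x)/t\to(1-x^2)^{-1/2}$ as $t\downarrow0$. This limit is finite at $x=1/2$, but it is not $\mu$-integrable. By Fatou's lemma, $(\Phi_0(\alpha)-\Phi_0(0))/\alpha\to-\infty$ as $\alpha\downarrow0$. So there are $0<a_1<a_2\le\alpha_1$ with $\Phi_0(a_2)<\min_{[0,a_1]}\Phi_0$. The same inequality holds for $\Phi$ if $\beta_0<a_1$ is small enough. Theorem \ref{thm:limit} then shows that $\hat\alpha\ge a_1$ for all large $n$.

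For $t>0$, the function $x\mapsto\mathfrak g(t+\ii x)$ is strictly increasing on $[0,\infty)$. Hence $\mathfrak g(2\alpha+\ii/2)-\mathfrak g(2\alpha)$ has a positive minimum over $[a_1,\alpha_1]$. After decreasing $\beta_0$, continuity gives $c>0$ and $\delta\in(0,1)$ such that
\[
 G_\alpha(p)-\mathfrak g(2\alpha+\ii\omega)\ge c\qquad(a_1\le\alpha\le\alpha_1,\ 0\le\omega\le\delta).
\]
For large $n$ there is $\omega\in[\delta/2,\delta]$ with $|T_N(\omega)|=1$. At this point,
\[
 |B_\alpha(\ii\omega)|=\frac1{|T_N(\omega-2\ii\alpha)|}\ge e^{-N\mathfrak g(2\alpha+\ii\omega)} .
\]
Since $|B_\alpha(p^*)|=|B_\alpha(p)|$, formula \eqref{eq:walsh} gives
\[
 |f(\ii\omega)-\hat f_n(\ii\omega)|\ge\left|\frac{B_{\hat\alpha}(\ii\omega)}{B_{\hat\alpha}(p)}\right|
 \left(\frac1{|\ii\omega-p|}-\frac1{|\ii\omega-p^*|}\right).
\]
The first factor is at least $e^{cN-o(N)}$, and the second has a positive minimum over $[\delta/2,\delta]$. \qed

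\end{document}
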